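# Deep Equals Shallow up to the Edge of Chaos: A Spectral Analysis of Smooth Neural Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the eigenvalue decay of the neural tangent and Gaussian process kernels of multi-layer perceptrons with tanh, logistic, softplus, Swish, Mish or arctangent activations. On the sphere, the eigenvalue of degree $k$ has order $k^{\alpha}\exp(-\kappa k^{2/3})$, with explicit $\alpha$ and $\kappa$. The estimates are two-sided and hold at all degrees and depths, with constants exponential in the depth. It follows that deep and shallow networks have the same reproducing kernel Hilbert space in the ordered phase and at the edge of chaos, with dimension-free equivalence of norms. In the chaotic phase, every layer strictly enlarges the space. We deduce the exact asymptotic minimax risk, and the depth needed to learn a given frequency in polynomial time.

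## Introduction

An infinitely wide multi-layer perceptron (MLP) with inputs on a sphere is described by two dot product kernels: its covariance at initialization and its neural tangent kernel. Their eigenvalues determine the reproducing kernel Hilbert space (RKHS) in which learning takes place, the speed of gradient descent, and the statistical error.

Scetbon and Harchaoui (2021) related these eigenvalues to the Taylor coefficients of the kernel when the coefficients decay polynomially, geometrically or super-geometrically. They stressed that composition should act differently for smooth activations, such as Swish, than for the ReLU. For the ReLU, depth leaves the RKHS unchanged (Bietti and Bach, 2021; Chen and Xu, 2021). For tanh and Swish, to our knowledge, neither the effect of depth on the RKHS nor the decay rate for one hidden layer was known.

We answer both questions. Let $a$ be the distance from the real axis to the nearest singularity of the activation. Let $G_N$ be the largest variance, over the $N$ hidden layers, of the derivative of a pre-activation along a unit tangent direction. We prove that, up to an explicit power of $k$,

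$$
\lambda_k\ \asymp\ \exp\Big(-\tfrac32\big(4a^2k^2/G_N\big)^{1/3}\Big).
$$

Thus *a new layer enlarges the RKHS if and only if its gradient variance exceeds that of every earlier layer*. When each layer multiplies this variance by the same factor $\chi$, deep equals shallow exactly for $\chi\le1$. This threshold is the edge of chaos of Poole et al. (2016).

Sec. 1 defines the kernels. Sec. 2 gives the eigenvalue estimates, which Table 1 summarizes. Sec. 3 treats regularized least-squares (RLS), and Sec. 4 draws the consequences for deep networks. All proofs are in the Appendix.

**Related work.**

*Non-smooth activations.* The proofs of Bietti and Bach (2021) and Chen and Xu (2021) use a non-integer power in the expansion of the kernel at $\pm1$. Smooth kernels have no such term. Holzmüller and Schölpple (2025) identify the RKHS for activations whose only non-smooth point is the origin. For smooth activations they show that it lies in every Sobolev space.

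*Smooth activations.* The link between Hermite coefficients and strips of analyticity goes back to Hille (1940). Panigrahi et al. (2020) used it for tanh networks. Murray et al. (2023) deduced an upper bound of the form $k^{O(1)}e^{-c\sqrt k}$ for the tangent kernel with one hidden tanh layer. We find the true exponent $2/3$, the constant in front of it and the polynomial factor, at every depth.

*Large depth.* Liang and Tran-Bach (2022) interpreted compositional kernels as branching processes, and we use this interpretation. Di Lillo et al. (2024) found three regimes for the moments of the spectrum as the depth grows. Panigrahi et al. (2020) and Agarwal et al. (2021) showed that depth can improve the conditioning of Gram matrices. These results do not determine the tail of the spectrum at a given depth, on which the RKHS depends.

*Heavy-tailed sums.* Our composition estimate uses the truncation and tilting method for heavy-tailed large deviations (Nagaev, 1969; Denisov et al., 2008). The borderline role of the tail $e^{-\sqrt n}$ is known from Asmussen et al. (1999), and Wachtel et al. (2013) study tails of heavy-tailed branching processes. We need a local estimate exactly at this borderline, with constants that can be iterated, and we prove it in full.

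## 1. Neural Dot Product Kernels and their Spectral Decompositions

**Dot product kernels on the sphere.** Let $d\ge2$ and equip $S^{d-1}$ with the uniform probability measure. We identify a series $K(t)=\sum_nb_nt^n$ with nonnegative summable coefficients and the kernel $K(\langle x,x'\rangle)$. Its integral operator $T$ acts on the spherical harmonics of degree $k$, a space of dimension $\alpha_{k,d}$, by the eigenvalue

$$
\lambda_k(K)=\sum_{n\ge0}b_n\,\omega_k(n),\qquad
\omega_k(n)=\frac{\Gamma(d/2)\,n!}{2^n\,\big(\frac{n-k}2\big)!\;\Gamma\big(\frac{n+k+d}2\big)}. \tag{1}
$$

Here $\omega_k(n)=0$ unless $n-k$ is even and nonnegative. This is the formula of Azevedo and Menegatto (2014) in our normalization.

The RKHS $H(K)$ has squared norm $\sum_k\|f_k\|_{L_2}^2/\lambda_k(K)$, where $f_k$ is the component of $f$ of degree $k$. Hence $H(K)\subset H(\tilde K)$ if and only if $\lambda_k(K)\le C\lambda_k(\tilde K)$ for some $C$ and all $k$. We write $\preceq$ for coefficientwise inequality of series. By (1), $K\preceq C\tilde K$ implies the eigenvalue inequality in every dimension, with the same $C$.

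**Multi-layer perceptrons.** Consider an MLP with $N\ge1$ hidden layers, activation $\sigma$, weight variances $w_0,\dots,w_N>0$ and bias variances $v_0,\dots,v_N>0$. Its infinite-width covariance $K_N$ and tangent kernel $\Theta_N$ are given by $K_0=\Theta_0=v_0+w_0t$ and

$$
K_i=v_i+w_i\,\mathbb E[\sigma(z)\sigma(z')],\qquad
\Theta_i=K_i+w_i\,\mathbb E[\sigma'(z)\sigma'(z')]\;\Theta_{i-1}. \tag{2}
$$

The pair $(z,z')$ is centered Gaussian, with variances $q_{i-1}:=K_{i-1}(1)$ and covariance $K_{i-1}(t)$ (Jacot et al., 2018). Throughout, $Z$ is a standard Gaussian variable, and $B$ is any number such that all $w_i,v_i,q_i$ lie in $[1/B,B]$. Set

$$
\chi_i=w_i\,\mathbb E\,\sigma'(\sqrt{q_{i-1}}Z)^2,\qquad
G_N=\max_{0\le i<N}K_i'(1)=w_0\max_{0\le i<N}\chi_1\cdots\chi_i .
$$

**Layers as generating functions.** For $u,v>0$, define

$$
h_n(z)=\frac{u^{n/2}}{\sqrt{n!}}\,\mathbb E\,\sigma^{(n)}(z+\sqrt uZ),\qquad
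e_n(u,v)=\mathbb E\,h_n(\sqrt vZ)^2 .
$$

Apply the Hermite expansion of Daniely et al. (2016) conditionally on the bias. For variances $u+v$ and covariance $v+ut$, it gives $\mathbb E[\sigma(z)\sigma(z')]=\sum_ne_n(u,v)t^n$.

Let $u_i=q_i-v_i$, and let $P_i$ be the probability generating function proportional to $\sum_ne_n(u_{i-1},v_{i-1})t^n$. With $R_0=t$ and $R_i=P_i\circ\cdots\circ P_1$, the recursion (2) becomes

$$
K_i=v_i+u_iR_i,\qquad
\Theta_i=K_i+\frac{u_i}{u_{i-1}}\,P_i'(R_{i-1})\,\Theta_{i-1}. \tag{3}
$$

**Assumption 1.1.** The activation is real analytic, and there are $0<a<a'$ such that $\sigma''$ extends meromorphically to a neighborhood of the strip $|\operatorname{Im}z|\le a'$. Its only poles in this strip are a pair $x_0\pm\mathrm ia$, of order $r\ge1$. Moreover $\sigma''(z)=O(|z|^{-2})$ as $|z|\to\infty$ in the strip.

This assumption is in force everywhere except in Proposition 4.1. The values of $a$ and $r$ in Table 1 are read off from the formulas for the activations. For example, Mish equals $z-2z/((1+e^z)^2+1)$. Its nearest poles are simple and lie at $\frac12\log2\pm\frac{3\pi}4\mathrm i$.

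| Activation | $a$ | $r$ | Order of $\lambda_k(\Theta_N)$ |
|---|---|---|---|
| $\tanh z$ | $\pi/2$ | 3 | $k^{(7-2d)/3}\exp(-\frac32(\pi^2k^2/G_N)^{1/3})$ |
| logistic, $1/(1+e^{-z})$ | $\pi$ | 3 | $k^{(7-2d)/3}\exp(-\frac32(4\pi^2k^2/G_N)^{1/3})$ |
| Swish, $z/(1+e^{-z})$ | $\pi$ | 3 | $k^{(7-2d)/3}\exp(-\frac32(4\pi^2k^2/G_N)^{1/3})$ |
| Mish | $3\pi/4$ | 3 | $k^{(7-2d)/3}\exp(-\frac32(9\pi^2k^2/(4G_N))^{1/3})$ |
| softplus, $\log(1+e^z)$ | $\pi$ | 2 | $k^{(3-2d)/3}\exp(-\frac32(4\pi^2k^2/G_N)^{1/3})$ |
| $\arctan z$ | $1$ | 2 | $k^{(3-2d)/3}\exp(-\frac32(4k^2/G_N)^{1/3})$ |

*Table 1: Eigendecay of the tangent kernel at depth $N$. For $K_N$, multiply by $k^{-4/3}$.*

## 2. Eigenvalue Decay of Smooth Neural Kernels on the Sphere

The Taylor coefficients of these kernels decay faster than any power and slower than any geometric sequence. We compare the kernels with the series

$$
E_{p,c}(t)=\sum_{n\ge0}(n+1)^p\,e^{-c\sqrt n}\,t^n,\qquad p\in\mathbb R,\ c>0.
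$$

**One Layer.** The nearest singularity of the activation determines the coefficients of a single layer. See Appendix A.1 for the proof.

**Proposition 2.1.** *Uniformly in $n\ge0$ and in $(u,v)$ in compact subsets of $(0,\infty)^2$,*

$$
e_n(u,v)\asymp(n+1)^{r-7/2}\,e^{-2a\sqrt{n/u}} .
$$

**Composition.** A large degree in $f\circ P$ arises in one of two ways: one factor $P$ supplies almost all of it, or many factors each supply about $P'(1)$. The next proposition shows that the more likely of the two gives the exact order. See Appendix A.2 for the proof.

**Proposition 2.2.** *Let $A\ge1$, $\gamma\in[1/A,A]$, $c\in(0,A]$ and $\bar p\ge p$. Let $P$ be a probability generating function with $A^{-1}E_{p,\gamma}\preceq P\preceq AE_{p,\gamma}$. Set $\mu=P'(1)$ and $c'=\min(\gamma,c/\sqrt\mu)$. Then*

$$
E_{\bar p,c}\circ P\preceq C\,E_{\bar p,c'},\qquad
C^{-1}E_{p,c'}\preceq E_{p,c}\circ P,
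$$

*where $C$ depends only on $A$, $p$ and $\bar p$.*

**From Coefficients to Eigenvalues.** The sum (1) is dominated by indices $n$ of order $k^{4/3}$, which produces the exponent $2/3$. See Appendix A.3 for the proof.

**Proposition 2.3.** *There is $C=C(A,p,d)$ such that, for all $c\in(0,A]$ and $k\ge0$,*

$$
(c/C)^C\le\frac{\lambda_k(E_{p,c})}{(k+1)^{(4p+5-2d)/3}\exp\big(-\frac32(ck)^{2/3}\big)}\le(C/c)^C .
$$

**Any Depth.** These propositions combine into our main result. See Appendix A.4 for the proof.

**Theorem 2.1.** *Let $(K,p)$ be either $(K_N,\,r-\frac72)$ or $(\Theta_N,\,r-\frac52)$. Set*

$$
c_N=\frac{2a}{\sqrt{G_N}},\qquad \kappa_N=\frac32\Big(\frac{4a^2}{G_N}\Big)^{1/3}.
$$

*(i) There is $C=C(\sigma,B)$ such that, for all $N\ge1$,*

$$
C^{-N}E_{p,c_N}\preceq K\preceq C^NE_{p,c_N}.
$$

*(ii) There is $C=C(\sigma,B,d)$ such that, for all $N\ge1$ and $k\ge0$,*

$$
C^{-N}\le\frac{\lambda_k(K)}{(k+1)^{(4p+5-2d)/3}\exp(-\kappa_Nk^{2/3})}\le C^N .
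$$

In particular, $H(K)$ is a Gevrey space of order $3/2$. It consists exactly of the functions with

$$
\sum_{k\ge0}(k+1)^{(2d-4p-5)/3}\,e^{\kappa_Nk^{2/3}}\,\|f_k\|_{L_2}^2<\infty .
$$

## 3. Statistical Bounds for RLS with Smooth Neural Kernels

**Learning from data.** Fix a network, and let $K$ be $K_N$ or $\Theta_N$. We observe $\ell$ independent pairs $(x_i,y_i)$. The input $x_i$ is uniform on $S^{d-1}$, and $y_i-f(x_i)$ is independent centered Gaussian noise of variance $s^2>0$. The RLS estimator is

$$
\hat f_\lambda=\operatorname*{argmin}_{h\in H(K)}\ \frac1\ell\sum_{i=1}^\ell(h(x_i)-y_i)^2+\lambda\|h\|_{H(K)}^2 .
$$

The target belongs to the source class $\mathcal F_\beta=\{T^{\beta/2}g:\|g\|_{L_2}\le1\}$. See Appendix B for the proof of the following result.

**Theorem 3.1.** *For $0<\beta\le2$, as $\ell\to\infty$,*

$$
\inf_{\hat f}\sup_{f\in\mathcal F_\beta}\mathbb E\|\hat f-f\|_{L_2}^2\ \sim\
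\frac{2s^2}{(d-1)!\;\ell}\Big(\frac{G_N}{4a^2}\Big)^{\frac{d-1}2}\Big(\frac{2\log\ell}{3\beta}\Big)^{\frac{3(d-1)}2},
$$

*where the infimum is over all estimators. RLS with $\lambda=\ell^{-1/\beta}$ attains this asymptotic risk.*

For $\beta>1$, the order of this rate, in probability, also follows by inserting Theorem 2.1 into the general bounds of Scetbon and Harchaoui (2021). The effect of depth appears in the constant, which is proportional to $G_N^{(d-1)/2}$.

## 4. Consequences for deep nets

Call the network *stationary* if $v_i=v$ and $q_i=q$ for all $i\ge0$, and $w_i=w$ for all $i\ge1$. This is the usual setting of signal propagation: $q$ solves $q=v+w\,\mathbb E\sigma(\sqrt qZ)^2$, and $w_0=q-v$. Then $\chi_i=\chi$ for all $i$, and

$$
G_N=w_0\max(1,\chi)^{N-1}.
$$

The network is *ordered* if $\chi<1$, at the *edge of chaos* if $\chi=1$, and *chaotic* if $\chi>1$. Below, $H_N$ denotes either $H(K_N)$ for all $N$, or $H(\Theta_N)$ for all $N$.

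**Function spaces and depth.** Part (i) of Theorem 2.1 gives the inclusion and the norm comparison in the next statement. Part (ii) gives strictness.

**Corollary 4.1.** *For $1\le N<N'$ and every $d\ge2$, we have $H_N\subset H_{N'}$, with equality if and only if $G_N=G_{N'}$. In that case the norms agree up to a factor $C^{N'}$, with $C$ independent of $d$. For a stationary network,*

$$
H_1=H_2=H_3=\cdots\ \text{ if }\chi\le1,\qquad
H_1\subsetneq H_2\subsetneq H_3\subsetneq\cdots\ \text{ if }\chi>1 .
$$

In the chaotic phase, each layer multiplies $\kappa_N$ by $\chi^{-1/3}$. It also multiplies the minimax risk over the unit ball of $H_N$ by $\chi^{(d-1)/2}$, asymptotically.

**Training time and depth.** Consider gradient flow on the population loss, with the tangent kernel normalized to unit trace. The residual of degree $k$ decays exponentially, with time constant $\tau_N(k)=\Theta_N(1)/\lambda_k(\Theta_N)$. At any fixed depth, Theorem 2.1 gives $\log\tau_N(k)\sim\kappa_Nk^{2/3}$. Because its constants are controlled in $N$, it also helps determine the depth at which this time becomes polynomial. See Appendix C.1 for the proof.

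**Theorem 4.1.** *For a stationary network, let $N_M(k)$ be the least $N\ge1$ with $\tau_N(k)\le k^M$. For every sufficiently large fixed $M$, as $k\to\infty$:*

- *if $\chi>1$, then $N_M(k)\sim2\log k/\log\chi$;*
- *if $\chi=1$, then $N_M(k)=k^{2+o(1)}$;*
- *if $\chi<1$, then no such depth exists for large $k$, and $\inf_N\tau_N(k)\ge e^{ck^{2/3}}$ for some $c>0$.*

**What about GELU?** Strict growth in the chaotic phase is a general feature of smooth activations. Equality for $\chi\le1$ can fail when the activation has no complex singularity. See Appendix C.2 for the proof.

**Proposition 4.1.** *Let $\sigma$ be $C^\infty$ and not a polynomial. Suppose that $\sigma$ and each of its derivatives have at most polynomial growth. Then $H_N\subset H_{N+1}$ for all $N\ge1$. Moreover:*

*(i) If the network is stationary and $\chi>1$, every inclusion is strict.*

*(ii) If the network is stationary, $\chi=1$, and $\sigma$ is entire with $\sigma'$ bounded on every horizontal strip, then $H_1\ne H_2$.*

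*(iii) If $\sigma$ is the GELU or the sine, every inclusion is strict, for all positive variances.*

Swish and GELU have very similar graphs. Yet in an ordered network, depth never changes the RKHS for Swish and always changes it for GELU.

**Conclusion.** For the activations of Table 1, we have identified the spectrum and the RKHS of both neural kernels at every depth. The space depends on the network only through the activation and the largest gradient variance, and depth starts to enlarge it just beyond the edge of chaos. The analysis assumes positive bias variances and inputs on a sphere. It leaves open the ordered phase for some entire activations, such as the error function.

# Appendix

**Outline.** Appendix A proves the results of Sec. 2, Appendix B those of Sec. 3, and Appendix C those of Sec. 4. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on the parameters allowed in the statement being proved.

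## A. Eigenvalue Decay

### A.1 Proof of Proposition 2.1

Let $M(\xi)=\int_{\mathbb R}\sigma''(x)e^{-\mathrm i\xi x}dx$. For $\xi\ge0$, move the contour to $\operatorname{Im}z=-a'$. The pole $x_0-\mathrm ia$ contributes $e^{-(a+\mathrm ix_0)\xi}$ times a polynomial of degree exactly $r-1$. The remaining integral is $O(e^{-a'\xi})$. Hence

$$
M(\xi)=m(\xi)\,e^{-(a+\mathrm ix_0)\xi},\qquad |m(\xi)|\lesssim(1+\xi)^{r-1},
$$

and $m(\xi)\sim m_0\xi^{r-1}$ as $\xi\to\infty$, with $m_0\ne0$.

For $n\ge2$, Fourier inversion gives

$$
h_n(z)=\frac{u^{n/2}}{\pi\sqrt{n!}}\operatorname{Re}\int_0^\infty(\mathrm i\xi)^{n-2}M(\xi)\,e^{\mathrm i\xi z-u\xi^2/2}\,d\xi .
$$

Substitute $\xi=(\sqrt n+y)/\sqrt u$ and put $\zeta=(\mathrm i(z-x_0)-a)/\sqrt u$. Then

$$
h_n(z)=\frac{\sqrt u}{\pi n}\,\frac{(n/e)^{n/2}}{\sqrt{n!}}\operatorname{Re}\Big[\mathrm i^{n-2}e^{\zeta\sqrt n}\int_{\mathbb R}m(\xi)\,e^{\zeta y}\rho_n(y)\,dy\Big],
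$$

where

$$
\rho_n(y)=(1+y/\sqrt n)^{n-2}\,e^{-\sqrt n\,y-y^2/2}\,\mathbf 1_{y>-\sqrt n}.
$$

We have $\rho_n(y)\to e^{-y^2}$ and $\rho_n(y)\le e^{2|y|-y^2/2}$. Also $n^{-(r-1)/2}m(\xi)$ tends to $m_0u^{-(r-1)/2}$ and is $O((1+|y|)^{r-1})$. Finally, $|e^{\zeta y}|$ does not depend on $z$. Dominated convergence and Stirling's formula therefore give

$$
h_n(z)=n^{r/2-7/4}e^{-a\sqrt{n/u}}\Big(\operatorname{Re}\big[m_1(u)\,\mathrm i^n\,e^{\mathrm i(z-x_0)\sqrt{n/u}}\,e^{\zeta^2/4}\big]+o(1)\Big).
$$

Here $m_1$ is continuous and never zero. The error is uniform in $z\in\mathbb R$ and in $u$ in compact sets, and $e^{\zeta^2/4}$ is bounded in $z$.

Square this expression and average over $z=\sqrt vZ$, using $(\operatorname{Re}W)^2=\frac12|W|^2+\frac12\operatorname{Re}(W^2)$. The first term has a positive average, continuous in $(u,v)$ and independent of $n$. The second contains the factor $e^{2\mathrm iz\sqrt{n/u}}$, so one integration by parts bounds its average by $O(n^{-1/2})$. This proves the estimate for large $n$.

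Each $e_n(u,v)$ is continuous in $(u,v)$. If it vanished, the $n$-th derivative of $z\mapsto\mathbb E\sigma(z+\sqrt uZ)$ would vanish identically, and so would all later coefficients. This contradicts the estimate just proved. Compactness now covers the remaining values of $n$. ∎

### A.2 Proof of Proposition 2.2

Let $X,X_1,X_2,\dots$ be independent with generating function $P$. Write $\pi_n=\mathbb P(X=n)$, $S_j=X_1+\dots+X_j$ and $f_j=(j+1)^{\bar p}e^{-c\sqrt j}$. The coefficient of $t^n$ in $E_{\bar p,c}\circ P$ is

$$
\sum_{j\ge0}f_j\,\mathbb P(S_j=n),\qquad\text{and}\qquad f_j\le(j+1)^{\bar p}e^{-c'\sqrt{\mu j}}. \tag{4}
$$

The numbers $\pi_0$, $\pi_1$, $\mu$ and $\operatorname{Var}X$ are bounded above and below by positive constants. Put $\theta=\gamma\sqrt{15/16}$. Since $\gamma-\theta\gtrsim1$, we have $\mathbb E[X^3e^{\theta\sqrt X}]\lesssim1$.

**Step 1: local estimates.** Suppose that an integer law gives mass at least $\eta$ to both $0$ and $1$. Its characteristic function then satisfies $1-|\varphi(x)|^2\ge2\eta^2(1-\cos x)$. By Fourier inversion, every atom of its $j$-fold convolution is at most $C_\eta j^{-1/2}$.

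Together with the bounded third moment, this inequality also makes the usual Fourier proof of the local central limit theorem uniform over the admissible $P$. Thus there is a constant $n_0$ such that

$$
\mathbb P(S_j=n)\gtrsim n^{-1/2}\qquad\text{if }n\ge n_0\text{ and }n\le\mu j\le n+\sqrt n. \tag{5}
$$

Next, consider either $\tau\in[-1,0)$ and $y=\infty$, or $\tau>0$ and $y\ge1$ with $\tau\sqrt y\le\gamma/2$. On $\{X\le y\}$ we have $e^{\tau X}\le1+\tau X+\tau^2X^2e^{\gamma\sqrt X/2}$. Consequently

$$
\Lambda:=\mathbb E[e^{\tau X};X\le y]\le1+\tau\mu+C\tau^2 .
$$

The tilted law $\pi_xe^{\tau x}\mathbf 1_{x\le y}/\Lambda$ has masses bounded below at $0$ and $1$. Applying the bound on atoms to this law yields

$$
\mathbb P\big(S_j=n,\ \max_{i\le j}X_i\le y\big)\lesssim j^{-1/2}\exp\big(-\tau(n-\mu j)+C\tau^2j\big). \tag{6}
$$

**Step 2: an exponential moment.** We claim that, for $j\ge1$,

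$$
\mathbb E\,e^{\theta\sqrt{S_j}}\lesssim e^{\theta\sqrt{\mu j}}. \tag{7}
$$

Set $\tau=\theta/(2\sqrt{\mu j})$. The square root is subadditive and lies below its tangent at $\mu j$, so

$$
\theta\sqrt{S_j}\le\tfrac12\theta\sqrt{\mu j}+\sum_{i\le j}\Big(\tau X_i\mathbf 1_{X_i\le\sqrt j}+\theta\sqrt{X_i}\,\mathbf 1_{X_i>\sqrt j}\Big).
$$

On $\{X\le\sqrt j\}$ the variable $\tau X$ is bounded, which gives $\mathbb E[e^{\tau X};X\le\sqrt j]\le1+\tau\mu+C/j$. Moreover $\mathbb E[e^{\theta\sqrt X};X>\sqrt j]\le\mathbb E[X^2e^{\theta\sqrt X}]/j$. By independence,

$$
\mathbb E\,e^{\theta\sqrt{S_j}}\le e^{\theta\sqrt{\mu j}/2}(1+\tau\mu+C/j)^j .
$$

Since $\tau\mu j=\theta\sqrt{\mu j}/2$, this proves (7).

**Step 3: upper bound.** For $n<16$, the bound $\mathbb P(S_j=n)\le e^n(\mathbb Ee^{-X})^j$ shows that the sum (4) is bounded. Let $n\ge16$, so that only $j\ge1$ contributes. We split (4) into three parts, and we use

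$$
\sqrt n-\sqrt x\le(n-x)/\sqrt n,\qquad0\le x\le n. \tag{8}
$$

*Terms with $\mu j>n$.* Apply (6) with $\tau=-j^{-1/2}$ and $y=\infty$. These terms contribute at most

$$
Ce^{-c'\sqrt n}\sum_{j>n/\mu}j^{\bar p-1/2}e^{-(\mu j-n)/\sqrt j}\lesssim n^{\bar p}e^{-c'\sqrt n}.
$$

Indeed, for $\mu j\le2n$ we have $j\asymp n$, and the exponentials sum to $O(\sqrt n)$. For $\mu j>2n$, the exponential is at most $e^{-\mu\sqrt j/2}$.

*Terms with $\mu j\le n$ and all $X_i\le n/16$.* Apply (6) with $\tau=2\gamma/\sqrt n$ and $y=n/16$, and note that $\tau^2j\lesssim1$. By (8) and $c'\le\gamma$,

$$
e^{-c'\sqrt{\mu j}}\le e^{-c'\sqrt n}\,e^{\gamma(n-\mu j)/\sqrt n}.
$$

The contribution is therefore at most

$$
Ce^{-c'\sqrt n}\sum_{1\le j\le n/\mu}j^{\bar p-1/2}e^{-\gamma(n-\mu j)/\sqrt n}\lesssim n^{\bar p}e^{-c'\sqrt n}.
$$

The range $\mu j\ge n/2$ is summed as before. The remaining terms of the sum total at most $n^{C}e^{-\gamma\sqrt n/2}$.

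*Terms with $\mu j\le n$ and some $X_i>n/16$.* For $0\le x<15n/16$, inequality (8) gives $\gamma(\sqrt n-\sqrt{n-x})\le\theta\sqrt x$. Hence $\pi_{n-x}\lesssim n^pe^{-\gamma\sqrt n}e^{\theta\sqrt x}$. A union bound and (7) give

$$
\mathbb P\big(S_j=n,\ \max_{i\le j}X_i>n/16\big)\le j\,\mathbb E\big[\pi_{n-S_{j-1}};\,S_{j-1}<15n/16\big]\lesssim j\,n^pe^{-\gamma\sqrt n}e^{\theta\sqrt{\mu j}}.
$$

Since $(\gamma-c')\sqrt{\mu j}\le(\gamma-c')\sqrt n$, the contribution is at most

$$
Cn^pe^{-c'\sqrt n}\sum_{j\ge1}j^{\bar p+1}e^{-(\gamma-\theta)\sqrt{\mu j}}\lesssim n^{\bar p}e^{-c'\sqrt n}.
$$

None of these constants depends on $c$.

**Step 4: lower bound.** Take $\bar p=p$. The term $j=1$ of (4) is $\gtrsim(n+1)^pe^{-\gamma\sqrt n}$. This suffices when $c'=\gamma$, and also when $n$ is bounded.

Otherwise $c'=c/\sqrt\mu$ and $n$ is large. There are $\gtrsim\sqrt n$ indices $j$ with $n\le\mu j\le n+\sqrt n$. Each satisfies $f_j\gtrsim n^pe^{-c'\sqrt n}$, because $\sqrt{\mu j}\le\sqrt n+\frac12$. Summing (5) over these indices completes the proof. ∎

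### A.3 Proof of Proposition 2.3

Let $n\ge\max(k,1)$ have the parity of $k$. By (1),

$$
\omega_k(n)\asymp n^{-(d-2)/2}\,2^{-n}\binom n{(n-k)/2}.
$$

Let $I(x)=\sum_{i\ge1}x^{2i}/(2i(2i-1))$, so that $x^4/12\le I(x)-x^2/2\le x^4$ on $[0,1]$. The binomial probability is always at most $e^{-nI(k/n)}$. For $k\le n/2$, Stirling's formula shows that it has order $n^{-1/2}e^{-nI(k/n)}$. For $k>n/2$, the quartic term gives an additional factor $e^{-n/192}$. Therefore

$$
\omega_k(n)\lesssim n^{-(d-1)/2}e^{-k^2/(2n)}, \tag{9}
$$

and the reverse inequality holds when $n\ge2k$ and $k^4/n^3$ is bounded.

Set $J=(ck)^{2/3}$ and $n_*=k^{4/3}c^{-2/3}$. First suppose that $J\ge J_0$, a large constant depending on $A$. For $n=n_*e^x$,

$$
c\sqrt n+\frac{k^2}{2n}=J\psi(x),\qquad\psi(x)=e^{x/2}+\tfrac12e^{-x}.
$$

We have $\psi(0)=3/2$, $\psi'(0)=0$ and $\psi''\ge1/4$. Let $Q=p-(d-1)/2$. Since $Qx-Jx^2/16$ is bounded above, the $n$-th term of (1) is at most

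$$
Cn_*^Qe^{-3J/2}\exp\big(-J\log^2(n/n_*)/16\big).
$$

The last factor is unimodal in $n$, so its sum is at most its integral plus one. This is $O(n_*/\sqrt J)$, because $n_*/\sqrt J=J^{3/2}/c^2\ge4$.

For the lower bound, keep the indices of the correct parity in $[n_*,\,n_*(1+J^{-1/2})]$. They satisfy $n/k\ge\sqrt J/c\ge2$, $k^4/n^3\le c^2$ and $J\psi(x)\le3J/2+C$. We conclude that

$$
\lambda_k(E_{p,c})\asymp n_*^{Q+1}J^{-1/2}e^{-3J/2}.
$$

The right side is a fixed power of $c$ times $k^{(4p+5-2d)/3}e^{-3J/2}$, as required.

Now suppose that $J<J_0$. Then $k+1\lesssim1/c$, so it suffices to bound $\lambda_k$ between $(c/C)^C$ and $(C/c)^C$. The upper bound follows from $\lambda_k\le E_{p,c}(1)$.

For the lower bound, the identity $\omega_{k+2}(n)=\omega_k(n)\frac{n-k}{n+k+d}$ gives $\lambda_k\ge\lambda_{k+2}$. Let $k'$ be the least integer with the parity of $k$ such that $(ck')^{2/3}\ge J_0$. Then $ck'$ is bounded, and the first case gives $\lambda_k\ge\lambda_{k'}\ge(c/C)^C$. ∎

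### A.4 Proof of Theorem 2.1

We have $u_0=w_0$ and $u_i=w_i\,\mathbb E\sigma(\sqrt{q_{i-1}}Z)^2$. These numbers lie in a compact subset of $(0,\infty)$ determined by $\sigma$ and $B$. Put $p_0=r-7/2$. By Proposition 2.1, every $P_i$ satisfies the hypothesis of Proposition 2.2, with exponent $p_0$, rate $\gamma_i=2a/\sqrt{u_{i-1}}$ and a common $A$. Write $\mu_i=P_i'(1)$.

**The covariance.** We compose from the output towards the input. Let $U_N=t$ and $U_{i-1}=U_i\circ P_i$, so that $U_0=R_N$. Define

$$
c^{(N-1)}=\gamma_N,\qquad c^{(i-1)}=\min\big(\gamma_i,\ c^{(i)}/\sqrt{\mu_i}\big)\quad(1\le i<N).
$$

All these rates lie in $(0,A]$. The map $f\mapsto f\circ P_i$ is linear and preserves $\preceq$. Proposition 2.2 and descending induction therefore give

$$
C^{-(N-i)}E_{p_0,c^{(i)}}\preceq U_i\preceq C^{N-i}E_{p_0,c^{(i)}},\qquad0\le i<N. \tag{10}
$$

Since $K_i'(1)=u_i\mu_1\cdots\mu_i$,

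$$
c^{(0)}=\min_{0\le i<N}\frac{2a}{\sqrt{u_i\mu_1\cdots\mu_i}}=c_N .
$$

As $K_N=v_N+u_NU_0$, this proves (i) for $K_N$.

**The tangent kernel.** Unrolling (3) and using the chain rule gives

$$
\Theta_N=u_N\sum_{i=0}^N\Big(\frac{v_i}{u_i}+R_i\Big)\,U_i'(R_i).
$$

Equivalently, $\Theta_N=u_NV_0$, where $V_N=v_N/u_N+t$ and

$$
V_{i-1}=V_i\circ P_i+\Big(\frac{v_{i-1}}{u_{i-1}}+t\Big)U_{i-1}'. \tag{11}
$$

The coefficients of $(v_i/u_i+t)E_{p_0,c}'$ are comparable to those of $E_{p_0+1,c}$, uniformly for $c\le A$. The last term of (11) at $i=1$, together with (10), thus gives the lower bound in (i).

For the upper bound, $V_{N-1}\preceq CE_{p_0+1,c^{(N-1)}}$ holds directly. Apply Proposition 2.2 with $\bar p=p_0+1$ to the first term of (11), and (10) to the second. By induction, $V_i\preceq C_1^{N-i}E_{p_0+1,c^{(i)}}$ for a sufficiently large constant $C_1$. This proves (i).

**The eigenvalues.** Since $1/B\le G_N\le C^N$, we have $C^{-N}\le c_N\le2a\sqrt B$. Part (ii) now follows from (i), formula (1) and Proposition 2.3. ∎

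## B. Statistical Bounds for RLS

### B.1 Proof of Theorem 3.1

**Effective dimension.** Let $\mathrm{df}(\lambda)=\sum_k\alpha_{k,d}\lambda_k/(\lambda_k+\lambda)$ and $k_\lambda=(\log(1/\lambda)/\kappa_N)^{3/2}$. Theorem 2.1 gives $\log\lambda_k=-\kappa_Nk^{2/3}+O(\log(k+2))$.

Fix $\varepsilon\in(0,1)$ and let $\lambda\to0$. Then $\lambda_k/\lambda\to\infty$ uniformly for $k\le(1-\varepsilon)k_\lambda$, while $\sum_{k\ge(1+\varepsilon)k_\lambda}\alpha_{k,d}\lambda_k/\lambda\to0$. Since $\sum_{k\le m}\alpha_{k,d}\sim2m^{d-1}/(d-1)!$, we obtain

$$
\mathrm{df}(\lambda)\sim2k_\lambda^{d-1}/(d-1)! .
$$

Take $\lambda=\ell^{-1/\beta}$ and $D=\mathrm{df}(\lambda)$. The claimed risk is asymptotic to $s^2D/\ell$.

**Upper bound.** Write $K_x=K(\langle x,\cdot\rangle)$. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical averages of $K_x\otimes K_x$ on $H(K)$. The addition formula for spherical harmonics gives $\|(\Sigma+\lambda)^{-1/2}K_x\|^2=D$ for every $x$. Hence

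$$
\Delta=(\Sigma+\lambda)^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\lambda)^{-1/2}
$$

is an average of $\ell$ independent centered operators of Hilbert–Schmidt norm at most $2D$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives

$$
\mathbb P(\|\Delta\|>\ell^{-1/4})\le2\exp\big(-\sqrt\ell/(8D^2)\big),
$$

which decays faster than every power of $\ell$.

Let $f_\lambda=(T+\lambda)^{-1}Tf$. Since $\beta\le2$, we have $\|f-f_\lambda\|_{L_2}^2\le\lambda^\beta=1/\ell$. Moreover

$$
\hat f_\lambda-f_\lambda=(\hat\Sigma+\lambda)^{-1}W,\qquad W=\frac1\ell\sum_i(y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda,
$$

and $\mathbb EW=0$. On the event $\|\Delta\|\le\ell^{-1/4}$,

$$
\|\hat f_\lambda-f_\lambda\|_{L_2}\le(1-\ell^{-1/4})^{-1}\|(\Sigma+\lambda)^{-1/2}W\|.
$$

By independence, $\mathbb E\|(\Sigma+\lambda)^{-1/2}W\|^2\le(s^2+1/\ell)D/\ell$. As $D\to\infty$, this event contributes at most $(1+o(1))s^2D/\ell$ to the risk.

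The complementary event depends only on the inputs. Comparing the RLS objective with its value at zero gives $\|\hat f_\lambda\|_\infty^2\le K(1)\sum_iy_i^2/(\ell\lambda)$. The class $\mathcal F_\beta$ is uniformly bounded, since $\sum_k\alpha_{k,d}\lambda_k^\beta<\infty$. The complementary event therefore contributes $o(1/\ell)$.

**Lower bound.** Let $Y_1,\dots,Y_{D'}$ be an orthonormal basis made of spherical harmonics of degree at most $(1-\varepsilon)^{3/2}k_\lambda$, and put $h=\ell^{-1/2+\varepsilon/4}$. If all $|\vartheta_i|\le h$, then $f=\sum_i\vartheta_iY_i$ satisfies

$$
\|T^{-\beta/2}f\|_{L_2}^2\le D'h^2\ell^{1-\varepsilon+o(1)}\le1
$$

for large $\ell$.

Give the $\vartheta_i$ independent priors with density $h^{-1}\cos^2(\pi\vartheta/(2h))$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2=o(\ell)$, and the sample has Fisher information $\ell/s^2$ for each coordinate. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of each coordinate below by the reciprocal of their sum.

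The minimax risk is thus at least $(1-o(1))s^2D'/\ell$. Since $D'/D\to(1-\varepsilon)^{3(d-1)/2}$, letting $\varepsilon\to0$ completes the proof. ∎

## C. Consequences for deep nets

In a stationary network, all $P_i$ equal one function $P$, with $P'(1)=\chi$, and $u_i=u=q-v$. By (3) and (11), for $N\ge0$,

$$
K_{N+1}=K_N\circ P,\qquad \Theta_{N+1}=\Theta_N\circ P+(v+ut)R_{N+1}',\qquad \Theta_N(1)=q\sum_{i=0}^N\chi^i. \tag{12}
$$

All derivatives of these functions at $1$ are finite and nonnegative. We also have $R_N'(1)=\chi^N$ and

$$
R_{N+1}''(1)=\chi^2R_N''(1)+\chi^NP''(1). \tag{13}
$$

### C.1 Proof of Theorem 4.1

**Chaotic phase.** At depth $N=1+\lceil2\log k/\log\chi\rceil$, the quantity $\kappa_Nk^{2/3}$ is bounded and $C^N$ is polynomial in $k$. Theorem 2.1 and (12) give $\tau_N(k)\le k^M$ for large $M$.

If $N\le(2-\varepsilon)\log k/\log\chi$, then $\kappa_Nk^{2/3}\gtrsim k^{\varepsilon/3}$, while $C^N$ is still polynomial. Hence $\tau_N(k)$ grows faster than every power of $k$, uniformly over these depths.

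**Ordered phase.** Equation (13) gives $R_N''(1)\lesssim\chi^N$. Differentiating (12) then gives $\Theta_N'(1)\lesssim N\chi^N$. For $k\ge1$ we have $\lambda_k(\Theta_N)\le\Theta_N'(1)$, by (1). Together with Theorem 2.1, this yields

$$
\lambda_k(\Theta_N)\lesssim\min\big(N\chi^N,\ C^Nk^Ce^{-\kappa_1k^{2/3}}\big).
$$

Use the first bound for $N\ge\varepsilon k^{2/3}$ and the second otherwise, with $\varepsilon$ small. Since $\Theta_N(1)\ge q$, the claim follows.

**Edge of chaos.** Since $P'(1)=1$, Faà di Bruno's formula gives, for any series $f$ with nonnegative coefficients,

$$
(f\circ P)^{(j)}(1)\le f^{(j)}(1)+C_j\sum_{1\le i<j}f^{(i)}(1).
$$

Induction on $j\ge1$ gives $R_N^{(j)}(1)\le C_jN^{j-1}$. A second induction, using (12), gives $\Theta_N^{(j)}(1)\le C_jN^{j+1}$. By (9), $\omega_k(n)\le C_j(n/k^2)^j$. Therefore

$$
\lambda_k(\Theta_N)\le C_jN(N/k^2)^j\qquad\text{for every }j\ge1.
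$$

For $N\le k^{2-\varepsilon}$, this decays faster than every power of $k$.

Conversely, take $N=k^2$. The series $R_N'$ is the generating function of a variable $Y$ with $\mathbb EY=NP''(1)$, by (13), and $\mathbb EY^2\lesssim N^2$. The Paley–Zygmund and Markov inequalities give $\mathbb P(N/C\le Y\le CN)\gtrsim1$ for a suitable $C$.

Since $(v+ut)R_N'\preceq\Theta_N$, the coefficients of $\Theta_N$ of either parity in $[N/C,\,CN+1]$ have total mass $\gtrsim1$. The reverse of (9) applies there, so $\lambda_k(\Theta_N)\gtrsim k^{-(d-1)}$. Hence $\tau_N(k)\lesssim k^{d+1}$. ∎

### C.2 Proof of Proposition 4.1

Gaussian convolution is injective on functions of polynomial growth. As $\sigma$ is not a polynomial, all $e_n(u,v)$ are therefore positive. By (3), $K_N\preceq CK_{N+1}$ and $\Theta_N\preceq C\Theta_{N+1}$. This proves the inclusions.

Let $Q_k$ be the Gegenbauer polynomial of degree $k$ for $S^{d-1}$, normalized by $Q_k(1)=1$. Its roots lie in $(-1,1)$, so $Q_k^{(j)}(1)\ge0$. Differentiate the identity $t^n=\sum_k\alpha_{k,d}\,\omega_k(n)Q_k(t)$ and sum the resulting nonnegative terms. This gives

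$$
K^{(j)}(1)=\sum_k\alpha_{k,d}\,\lambda_k(K)\,Q_k^{(j)}(1).
$$

Write $L_N$ for $K_N$ or $\Theta_N$. If $H_{N+1}=H_N$, it follows that, for some constant $C$,

$$
L_{N+1}^{(j)}(1)\le C\,L_N^{(j)}(1)\qquad\text{for all }j\ge0. \tag{14}
$$

All these derivatives are positive and finite. We contradict (14) in each case.

(i) By (12) and Faà di Bruno's formula, $L_{N+1}^{(j)}(1)\ge\chi^jL_N^{(j)}(1)$. This contradicts (14) when $\chi>1$.

(ii) When $\chi=1$, another term of the same formula gives

$$
L_2^{(j)}(1)\ge\binom j2P''(1)\,L_1^{(j-1)}(1).
$$

With (14), this forces $L_1^{(j)}(1)\ge c^j(j!)^2$ for some $c>0$ and all $j\ge1$. On the other hand, $K_1^{(j)}(1)=wu^j\,\mathbb E\sigma^{(j)}(\sqrt qZ)^2$ and $\Theta_1=K_1+(v/u+t)K_1'$. Cauchy's estimates on arbitrarily wide strips then give $L_1^{(j)}(1)\le C_\varepsilon\varepsilon^j(j!)^2$ for every $\varepsilon>0$, a contradiction.

(iii) Let $F(c)=\mathbb E[\sigma(z)\sigma(z')]$ for variances $q$ and covariance $c$. For the sine, $F(c)=e^{-q}\sinh c$. For the GELU $\sigma(z)=z\,\mathbb P(Z\le z)$, the Fourier transform of $\sigma''$ is $(1+\xi^2)e^{-\xi^2/2}$. A Gaussian integral then gives

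$$
F''(c)=\frac1{2\pi\sqrt\delta}\Big(1+\frac{2(1+q)}\delta+\frac{(1+q)^2+2c^2}{\delta^2}\Big),\qquad\delta=(1+q)^2-c^2,
$$

so that $F(c)\to\infty$ as $c\uparrow1+q$.

In both cases, each $P_i$ has radius of convergence greater than $1$ and tends to infinity at this radius, which may be infinite. By composition, the same holds for $R_N$. Call its radius $\varrho$. By (3), $L_N(t)$ is finite for $1\le t<\varrho$.

For $t\ge1$, any series $L$ with nonnegative coefficients satisfies $L(t)=\sum_jL^{(j)}(1)(t-1)^j/j!$, with values in $[0,\infty]$. Thus (14) would give $L_{N+1}(t)\le CL_N(t)$ on $[1,\varrho)$. But the quadratic coefficient of $P_{N+1}$ is positive, so (3) gives $L_{N+1}(t)\gtrsim R_N(t)L_N(t)$. Letting $t\uparrow\varrho$ gives a contradiction. ∎
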